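# Sparse Regularised Optimal Transport on a Periodic Grid, the $N\log^d N$ Barrier and a Band-Limited Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benamou and Martinet modify the penalty of Entropic Optimal Transport so that the plan is exactly sparse up to a known rank one part. Their goal is a memory footprint linear in the number $N=h^{-d}$ of grid points. We determine how far any change of penalty can go, for the quadratic cost on the flat torus, a Cartesian grid and smooth positive densities.

Suppose that an entrywise convex penalty, which may depend on $h$, leaves $K\le N/C$ non-saturated entries per row for uniform marginals. In the worst case over a fixed class of smooth data, the gradients of its potentials then have error at least $C^{-1}(h^2+h\exp(-CK^{1/d}))$. The potentials themselves obey the same bound with an extra factor $\log(2K)$ in the exponent. A linear footprint therefore limits the accuracy to first order.

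Conversely, for every bounded class of smooth positive densities we construct a capacity constrained penalty for which both errors are $O(h^2)$, with $O(N\log^dN)$ entries. Thus $N\log^dN$ is the exact price of every order of accuracy in $(1,2]$ for the gradients. For the potentials it is the price up to a factor $(\log\log N)^d$.

**Contents.** 1. Introduction. 2. Penalties with a small non-saturated domain. 3. A lower bound for the map. 4. A lower bound for the potentials. 5. A band-limited entropy. 6. Conclusion.

## 1. Introduction

As the temperature $\varepsilon$ decreases, the entropic transport plan concentrates near the graph of the optimal map, and most of its entries become useless. [Schmitzer, 2019] truncates them. [Benamou and Martinet, 2020] impose instead a minimum capacity $\gamma\ge\lambda\,\mu\otimes\nu$. The plan is known wherever this constraint is saturated, so those entries can be summed out of the Sinkhorn algorithm exactly. The storage, and the work per iteration, are proportional to the number of remaining entries.

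This amounts to replacing the entropy by another convex function. Benamou and Martinet ask whether their parameters are optimal, and whether the constraint is really preferable to truncation. We study the question for all convex functions at once: how accurate can a regularised problem be on a given grid, with a given number of non-saturated entries?

### 1.1. Optimal Transportation on the torus

Let $X=Y=\mathbb T^d$ and $c(x,y)=\frac12\min_{k\in\mathbb Z^d}|x-y-k|^2$. A *smooth class* $\mathcal D$ is a set of pairs $(\mu,\nu)$ of probability densities which is bounded in every $C^k$ and bounded below by a positive constant. We use the following standard consequence of [Cordero-Erausquin, 1999], [Caffarelli, 1990] and Schauder theory.

**Theorem 1** (Regularity). *For $(\mu,\nu)\in\mathcal D$, the optimal map is the unique map $T=\mathrm{id}-\nabla f^\star$ pushing $\mu$ to $\nu$ with $f^\star$ periodic and $|x|^2/2-f^\star$ convex. Its inverse is $\mathrm{id}-\nabla g^\star$, where $(f^\star,g^\star)$ are the Kantorovich potentials. Uniformly on $\mathcal D$, the gradients $\nabla f^\star,\nabla g^\star$ are bounded in every $C^k$, and $\Lambda^{-1}\le\nabla T\le\Lambda$ for some $\Lambda\geq1$.*

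On $\mathbb R^d\times\mathbb R^d$ put $D(x,y)=\frac12|x-y|^2-f^\star(x)-g^\star(y)$. Taylor's formula gives

$$D(x,Tx+w)=\int_0^1(1-r)\,w\cdot\nabla(T^{-1})(Tx+rw)\,w\,dr\ \in\ \Big[\frac{|w|^2}{2\Lambda},\frac{\Lambda|w|^2}{2}\Big],\tag{1.1}$$

and a symmetric formula holds in the variable $x$. For points of the torus we lift $y$ so that $D(x,y)$ is minimal, and then $c-f^\star\oplus g^\star=D$. By (1.1), a lift with $|y-Tx|<1/(1+\Lambda)$ is the minimal one.

### 1.2. Convex penalties and the saturated domain

Let $1/h$ be an integer, $N=h^{-d}$, and $X_N=Y_N=(h\mathbb Z/\mathbb Z)^d$. The marginals are sampled as

$$\mu_N(x)=h^d\mu(x)/Z_\mu,\qquad\nu_N(y)=h^d\nu(y)/Z_\nu .$$

On a smooth class the normalising constants $Z_\mu,Z_\nu$ are $1+O(h^k)$ for every $k$.

A *penalty* is a convex lower semicontinuous function $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ which is infinite on $(-\infty,0)$ and finite near $1$. It may depend on $h$ in any way. We consider

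$$\min\big\{\langle cP+\phi(P),\mu_N\otimes\nu_N\rangle\ :\ \gamma=P\,\mu_N\otimes\nu_N\text{ has marginals }\mu_N,\nu_N\big\}.\tag{1.2}$$

The choice $P=1$ is feasible and interior to the domain of $\phi$, so strong duality holds with dual attainment. A *solution* is a triple $(f,g,P)$ made of a dual maximiser and a primal minimiser. Equivalently, $P$ is feasible and

$$P(x,y)\in\partial\phi^*\big(f(x)+g(y)-c(x,y)\big).\tag{1.3}$$

**Definition 1** (Footprint). Let $\lambda=\inf\operatorname{dom}\phi$. The *non-saturated domain* of a solution is $S=\{P>\lambda\}$. We denote by $K\geq1$ the least value of $|S|/N$ among solutions for the uniform pair $\mu=\nu=1$.

The problem of Benamou and Martinet has $\phi(P)=\varepsilon P\log P$ for $P\ge\lambda$, and $\phi=+\infty$ otherwise. Setting small entries to zero, as in their Remark 11, corresponds to replacing the entropy by its tangent line below a threshold. Quadratic and power penalties are also covered, as is the linear program itself ($\phi=0$ on $[0,\infty)$).

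**Definition 2** (Errors). With $\nabla_h$ the difference quotient along grid edges, set

$$\mathrm{Err}_0=\operatorname{osc}_{X_N}(f-f^\star)+\operatorname{osc}_{Y_N}(g-g^\star),\qquad \mathrm{Err}_1=\|\nabla_h(f-f^\star)\|_\infty+\|\nabla_h(g-g^\star)\|_\infty .$$

Since $T=\mathrm{id}-\nabla f^\star$, the quantity $\mathrm{Err}_1$ measures the error on the map and its inverse. Clearly $\mathrm{Err}_0\le d\,\mathrm{Err}_1$.

### 1.3. Joint convergence and the memory footprint

[Berman, 2020] proves that the Sinkhorn potentials reach the uniform accuracy $O(\varepsilon\log(1/\varepsilon))$, and that the plan has Gaussian decay away from the graph of $T$. For smooth data he needs $h\lesssim\varepsilon^{1/2+\delta}$ with some $\delta>0$. This gives an error $h^{2-O(\delta)}$ with $N^{1+O(\delta)}$ significant entries.

Benamou and Martinet build on this theorem. In practice they take $\varepsilon=4h^2$ and $\lambda=\varepsilon$, and at this scaling their estimate of the footprint is $O(N\log^{d/2}N)$. The scaling lies just outside Berman's range, in a regime which [Wang, 2026] lists as open.

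Sparse penalties were studied numerically in [Blondel et al., 2018]. For continuous marginals the size of the support is now well understood: see [González-Sanz et al., 2026] and [González-Sanz and Nutz, 2026] for power penalties, and [Yang, 2026] for general ones. These results do not involve a grid. For discretised marginals, [Chizat et al., 2020] estimate the error on the entropic cost, and [Li and Nochetto, 2021] the mean square error on the unregularised plan. We know of no earlier lower bound on the grid error which holds for all penalties, and of no penalty known to give second order accuracy.

### 1.4. Our contribution and strategy

**Theorem 2** (Lower bounds for all penalties). *There are a smooth class $\mathcal D_0$, containing the uniform pair, and a constant $C_0$, both depending only on $d$, with the following property. Let $h\le1/C_0$ and let $\phi$ be a penalty with $K\le N/C_0$.*

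*(i) For some pair in $\mathcal D_0$, every solution satisfies*
$$\mathrm{Err}_1\ge C_0^{-1}\big(h^2+h\exp(-C_0K^{1/d})\big).$$

*(ii) For some pair in $\mathcal D_0$, every solution satisfies*
$$\mathrm{Err}_0\ge C_0^{-1}\big(h^2+h\exp(-C_0K^{1/d}\log(2K))\big).$$

*When $K^{1/d}\le C_0^{-1}\log(1/h)$, the pair in (i) is one fixed pair, independent of $h$ and $\phi$.*

**Theorem 3** (A second order sparse penalty). *Let $\mathcal D$ be a smooth class. There is a constant $C$ such that, for $h\le1/C$, the penalty $\phi_h$ of (5.3), which depends only on $\mathcal D$ and $h$, has the following property. For every pair in $\mathcal D$, every solution satisfies*

$$\mathrm{Err}_0+\mathrm{Err}_1\le Ch^2,\qquad S\subset\{|y-Tx|\le Ch\log(1/h)\}.$$

*In particular $|S|=O(N\log^dN)$.*

**Corollary 4** (The price of accuracy). *Let $\mathcal D\supset\mathcal D_0$ be a smooth class. Measure errors and footprints in the worst case over $\mathcal D$, as $h\to0$.*

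*(i) Let $1<r\le2$. The smallest order of $|S|$ compatible with $\mathrm{Err}_1=O(h^r)$ is $N\log^dN$. For $\mathrm{Err}_0=O(h^r)$ it lies between $N(\log N/\log\log N)^d$ and $N\log^dN$.*

*(ii) If $|S|=O(N)$, then $\mathrm{Err}_0\ge h/C$.*

*(iii) The capacity constrained entropy with $\lambda=\varepsilon=4h^2$ has $\mathrm{Err}_0\ge\varepsilon^{1/2+o(1)}$. In particular, its solutions do not have Berman's accuracy $\varepsilon\log(1/\varepsilon)$ uniformly on $\mathcal D$.*

*Proof.* Statements (i) and (ii) follow directly from the two theorems. For (iii), the solution for the uniform pair has the form $P=\max(\lambda,e^{(a-c)/\varepsilon})$, and $P(x,x)\le N$. Thus $S\subset\{c<\varepsilon\log(N/\lambda)\}$ and $K=O(\log^{d/2}N)$. Now apply Theorem 2(ii). □

**Remark 1** (Constants). Statement (iii) is asymptotic. For $\varepsilon=4h^2$ the first aliasing coefficient of the Gaussian is $e^{-8\pi^2}$, far below double precision. There is no conflict with the experiments of Benamou and Martinet.

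Each row of the plan samples a bump on the lattice, and the shape of the bump is determined by $\phi$. Sparsity asks for a bump with small support. Accuracy asks that its lattice sums hardly depend on its position, which is a condition on its Fourier transform.

Section 2 sets up this picture and proves the $h^2$ barrier. Section 3 derives Theorem 2(i) from an uncertainty principle. The oscillations used there have wavelength comparable to $h$ and are too small to be seen by $\mathrm{Err}_0$. Section 4 therefore uses a different effect, a drift of the mass which accumulates over macroscopic distances. Section 5 constructs a bump with compactly supported Fourier transform and proves Theorem 3.

Several classical ideas enter the proofs:

- The link between lattice sums and Fourier zeros is that of [Strang and Fix, 1973].
- Products of cardinal sines were used in this way by [Ingham, 1934].
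- The elimination of ridge functions by finite differences is the device of the Darmois–Skitovich theorem, see [Kagan et al., 1973].
- Compensating a weak stability estimate with a high order expansion goes back to [Strang, 1964].

That a grid can freeze small displacements is known for the unregularised problem, see [Hraivoronska and Santambrogio, 2025].

## 2. Penalties with a small non-saturated domain

In Sections 2–4, constants $C$ depend only on $d$, and $h$ and $K/N$ are sufficiently small.

### 2.1. Out-summation and grid units

For a nondecreasing $\psi:\mathbb R\to[0,\infty]$, we write $Q\in\psi(t)$ when $Q$ is finite and $\psi(t-)\le Q\le\psi(t+)$. If $Q\in\psi(t)$, $\tilde Q\in\psi(\tilde t)$ and $t>\tilde t$, then $Q\ge\tilde Q$.

**Lemma 5** (Normalisation). *There are $t_0\in\mathbb R$, an integer $R$ with $2\le R\le CK^{1/d}$, and a nondecreasing $\psi:\mathbb R\to[0,\infty]$ vanishing on $(-\infty,0)$, such that*

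$$\psi(R^2)\cdot\#\{z\in\mathbb Z^d:|z|\le R\}\ge1,\tag{2.1}$$

*and such that the following holds. For any pair and any solution, put*

$$Q=h^d\,\frac{P-\lambda}{1-\lambda},\qquad u=\frac{f-f^\star-t_0}{h^2},\qquad v=\frac{g-g^\star}{h^2},\qquad t=u\oplus v-\frac D{h^2}.$$

*Then*

$$Q\in\psi(t),\qquad\sum_yQ(x,y)\nu(y)=Z_\nu,\qquad\sum_xQ(x,y)\mu(x)=Z_\mu.\tag{2.2}$$

*Proof.* Take a solution for the uniform pair with $|S|=KN$. Some entry is saturated, so $\partial\phi^*=\{\lambda\}$ on a half-line. Let $(-\infty,t_0)$ be the largest such open half-line. It is not all of $\mathbb R$, because $\phi$ is subdifferentiable at $1$. Define

$$\psi(t)=\frac{h^d}{1-\lambda}\Big((\phi^*)'_+(t_0+h^2t)-\lambda\Big),$$

where the right derivative is $+\infty$ from the right end of $\operatorname{dom}\phi^*$ onwards. Then (2.2) restates (1.3) and the marginal constraints.

For the uniform pair, the dual maximisers form a convex set invariant under grid translations. By averaging, one of them has $f\oplus g$ equal to a constant, and it satisfies (1.3) with our $P$. Since $S\neq\emptyset$, we can write this constant as $t_0+h^2r^2/2$ with $r\geq0$.

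Pairs at distance less than $rh$ belong to $S$. As $K/N$ is small, this gives $r\le CK^{1/d}$. Pairs at distance greater than $rh$ have $Q=0$. Every entry is at most $\psi(r^2/2)$ and every row sums to $1$. So (2.1) holds with $R=\lceil r\rceil+2$. □

### 2.2. The test marginals

Write $x=(x_1,x')$ and let $\ell=1/100$. Take a density $\mu(x_1)$ and a periodic function $\xi$ with zero mean and $\xi'\ge-1/2$. Put

$$T(x)=x+\xi(x_1)e_1,\qquad\nu=T_\#\mu .$$

By Theorem 1, $T$ is optimal. We write $T_1(x_1)=x_1+\xi(x_1)$ and use three tests.

- **Test A.** $\mu=8$ on $[-\ell,\ell]$ and $\mu=2$ on $[2\ell,4\ell]$. The function $\xi$ is $h$ times a fixed function equal to $0$ on the first interval and to $1/2$ on the second.
- **Test B.** A fixed pair with $T_1'=1+x_1/\ell$ and $\mu=2\sqrt{T_1'}$ on $[-\ell/4,5\ell/4]$. On that interval $\nu\circ T=2/\sqrt{T_1'}\ge4/3$.
- **Test C.** $\mu=\rho$ on $[-5\ell,5\ell]$ and $\xi=\theta h\zeta$, with parameters $\rho\in[4/3,8]$ and $|\theta|\le2$. Here $\zeta$ is a fixed odd function, supported in $(-5\ell,5\ell)$ and equal to $1$ on $[\ell/2,7\ell/2]$.

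The prescribed parts of $\mu$ have mass at most $4/5$. We can therefore extend these data so that, for all small $h$ and all parameters, they form with the uniform pair a smooth class $\mathcal D_0$. From now on $E=\mathrm{Err}_0/h^2$, which is the oscillation of $u\oplus v$.

**Lemma 6** (A priori localisation). *Consider a solution for one of the tests.*

*(i) Suppose $\nu\ge4/3$ on a closed ball of radius $Rh$ centred at a grid point. Then for every $x$ this ball contains a grid point $y$ with $t(x,y)\le R^2$.*

*(ii) We have $|u\oplus v|\le C(R^2+E)$. Moreover $Q(x,y)=0$ unless $|y-Tx|\le Ch(R+\sqrt E)$.*

*Proof.* If (i) failed, (2.1) and (2.2) would give $Z_\nu\ge4/3$.

Each test has such a ball. Apply (i) with $Tx$ within $Ch$ of its centre. By (1.1), this gives a pair at which $u\oplus v\le CR^2$. At every pair with $Q>0$ we have $t\geq0$, hence $u\oplus v\ge D/h^2\ge0$. Both claims of (ii) follow. □

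### 2.3. The second order barrier

We sum over the transverse directions and define

$$\psi_1(t)=\sum_{z'\in\mathbb Z^{d-1}}\psi\big(t-\tfrac12|z'|^2\big),\qquad\mathcal M(a,p)=\sum_{i\in\mathbb Z}\psi_1\big(a-\tfrac12(i-p)^2\big).$$

For $i\ge1$ we have $\frac12(i-\frac12)^2\ge\frac12(i-1)^2+\frac18$. Therefore

$$\mathcal M(a+\tfrac18,\tfrac12)\le2\mathcal M(a,0).\tag{2.3}$$

**Proposition 7** (No penalty beats $h^2$). *Every solution for Test A has $\mathrm{Err}_0\ge h^2/16$.*

*Proof.* Suppose $E<1/16$ and let $a=u(0)+v(0)$. By Lemma 6, $a\le CR^2$, and each row is supported within $CRh$ of $Tx$.

Take one row at the centre of each plateau. Near $Tx$ we have $D=\frac12|y-Tx|^2$, and $\nu$ equals $8$ and $2$ respectively. By (2.2),

$$\mathcal M(a-\tfrac1{16},0)\le Z_\nu/8,\qquad\mathcal M(a+\tfrac1{16},\tfrac12)\ge Z_\nu/2 .$$

This contradicts (2.3). □

## 3. A lower bound for the map

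In Test B the product $\mu\cdot\nu\circ T$ is constant while the Jacobian varies. The rows therefore sample the same bump on lattices with a continuum of spacings.

**Proposition 8** (Uncertainty principle). *There is $C_1$ such that, if $R\le C_1^{-1}\log(1/h)$, every solution for Test B has $\mathrm{Err}_1\ge he^{-C_1R}$.*

*Proof.* Let $q$ be a prime with $R\le q\le h^{-1/4}$, and suppose that $\mathrm{Err}_1\le h/q^2$. We shall prove that $q\le e^{CR}$. The proposition follows by choosing, with Bertrand's postulate, a prime just above this bound. Note that $u$ and $v$ change by at most $q^{-2}$ along each grid edge.

*Step 1: the rows at a given slope.* Fix $A=k/q$ with $k$ an integer and $q<k<2q$. Choose a grid point $x^0$ in the window of Test B with $T_1'(x^0_1)=A+O(h)$, and put $x^j=x^0+jhe_1$ for $0\le j<q$. Let $y^0$ be a grid point nearest to $Tx^0$, and let $a=u(x^0)+v(y^0)$. With $z=(y-Tx^j)/h$ we have

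$$|u(x^j)+v(y)-a|\le C(q+|z|)/q^2 .$$

Lemma 6(i), applied at $x^0$ to the ball centred at $y^0$, gives $a\le CR^2$. By (1.1), $Q(x^j,y)=0$ unless $|z|\le CR$. In any such range,

$$\frac{D(x^j,y)}{h^2}=\frac{z_1^2}{2A}+\frac{|z'|^2}2+O(hqR^2),\qquad\nu(y)=\frac2{\sqrt A}+O(hq).$$

Moreover,

$$\frac{T_1(x^j_1)}h=\frac{T_1(x^0_1)}h+\frac{jk}q+O(hq^2).$$

All three remainders are $O(1/q)$. As $q$ is prime, every $p\in\mathbb R$ is within $C/q$, modulo $1$, of one of the numbers $T_1(x_1^j)/h$. Replacing that number by $p$ changes $z_1^2/(2A)$ by $O(R/q)$. Put

$$\Pi(b,p)=A^{-1/2}\sum_{i\in\mathbb Z}\psi_1\Big(b-\frac{(i-p)^2}{2A}\Big).$$

The row equations in (2.2) now give, with $\delta=CR/q$,

$$\Pi(a-\delta,p)\le\tfrac12+\delta,\qquad\Pi(a+\delta,p)\ge\tfrac12-\delta\qquad\text{for all }p.\tag{3.1}$$

We may assume that $\delta$ is small, since otherwise $q\le CR$.

*Step 2: a small Fourier coefficient.* Let $F_A(s)=\psi_1(a-\delta-s^2/2)$, and write $\hat F(\omega)=\int F(s)e^{-i\omega s}ds$. The periodic function $\Pi(a-\delta,\cdot)$ has mean $\hat F_A(0)$ and first Fourier coefficient $\hat F_A(2\pi\sqrt A)$.

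Put $\sigma=2\sqrt\delta$. For $|s|\ge\sigma$ we have $s^2-(|s|-\sigma)^2\ge4\delta$, hence

$$\psi_1(a+\delta-s^2/2)\le F_A(|s|-\sigma).$$

Integrating the second inequality in (3.1) over $p\in[\sigma\sqrt A,1-\sigma\sqrt A]$ therefore gives $\int F_A\ge\frac12-C\sqrt\delta$. The nonnegative function $\frac12+\delta-\Pi(a-\delta,\cdot)$ thus has mean at most $C\sqrt\delta$. It follows that

$$|\hat F_A(0)-\tfrac12|\le C\sqrt\delta,\qquad|\hat F_A(2\pi\sqrt A)|\le C\sqrt\delta.\tag{3.2}$$

*Step 3: varying the slope.* The functions $F_A$ depend on $A$ only through the level $a$, so any two of them are pointwise ordered. By the first estimate in (3.2), they are all within $C\sqrt\delta$ in $L^1$ of one of them, which we call $F$.

The function $F$ is supported in $[-CR,CR]$, so $|\hat F^{(n)}|\le(CR)^n$. The points $2\pi\sqrt A$ form a $C/q$-net of $J=[2\pi,2\pi\sqrt2]$. Hence $|\hat F|\le C\sqrt\delta$ on $J$, while $\hat F(0)\ge1/4$.

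On $J$, $\hat F$ differs from its Taylor polynomial of degree $n-1$ at $0$ by at most $(CR/n)^n$. By Chebyshev's extremal inequality, the value at $0$ of such a polynomial is at most $C^n$ times its maximum modulus on $J$. Therefore

$$\tfrac14\le C^n\big(C\sqrt\delta+(CR/n)^n\big).$$

Taking for $n$ a large constant multiple of $R$ gives $\delta\ge e^{-CR}$, and hence $q\le e^{CR}$. □

*Proof of Theorem 2(i).* If $R\le C_1^{-1}\log(1/h)$, then $he^{-C_1R}\ge h^2$ and we use Proposition 8. Otherwise $he^{-C_1R}\le h^2$, and we use Proposition 7 together with $\mathrm{Err}_0\le d\,\mathrm{Err}_1$. Finally, $R\le CK^{1/d}$. □

## 4. A lower bound for the potentials

### 4.1. The cell problem

In the continuum, an affine potential which prescribes the displacement $p$ moves the mass by exactly $p$. We show that a sparse penalty cannot reproduce this on the lattice.

**Definition 3** (Cell solution). Let $m\in[1/8,3/4]$ and $p\in\mathbb R$. A *cell solution* is a level $a$ together with numbers

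$$Q_z\in\psi\big(a-\tfrac12|z-pe_1|^2\big)\quad(z\in\mathbb Z^d),\qquad\sum_zQ_z=m .$$

Its *drift* is $b=m^{-1}\sum_z z_1Q_z$. We let $\beta$ be the supremum of $|b-p|$ over all cell solutions.

The function $\mathcal M(\cdot,p)$ is a locally finite sum of nondecreasing functions. It vanishes for $a<0$, and by (2.1) it is at least $1$ for $a\ge2R^2$. So cell solutions exist for all $m$ and $p$. They satisfy $0\le a\le2R^2$, and $Q_z=0$ for $|z-pe_1|>2R$.

**Lemma 9** (The drift cannot be exact). $\beta\ge R^{-CR}$.

*Proof.* We may assume $\beta\le1/512$. Let $\Phi$ and $\Phi_1$ be the primitives of $\psi$ and $\psi_1$ which vanish on $(-\infty,0]$. They are convex and lower semicontinuous, with values in $[0,\infty]$. Define

$$\Theta(a,p)=\sum_{i\in\mathbb Z}\Phi_1\big(a-\tfrac12(i-p)^2\big),\qquad H(m,p)=\sup_a\big(ma-\Theta(a,p)\big).$$

*Step 1: $H$ hardly depends on $p$.* Summing the subgradient inequalities of $\Phi$ at a cell solution gives, for all $a',p'$,

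$$\Theta(a',p')\ge\Theta(a,p)+m(a'-a)+m(p'-p)(b-p)-\tfrac m2(p'-p)^2.\tag{4.1}$$

Taking $p'=p$ shows that $a$ attains the supremum defining $H$, and so $a\in\partial_mH(m,p)$. In general, (4.1) yields

$$H(m,p')\le H(m,p)+\beta|p'-p|+|p'-p|^2 .$$

By subdividing the segment from $p$ to $p'$ and using periodicity, we obtain

$$|H(m,p)-H(m,p')|\le\beta\qquad\text{for }m\in[\tfrac18,\tfrac34]\text{ and all }p,p'.\tag{4.2}$$

*Step 2: the same holds for $\Theta$ on an interval of fixed length.* Choose a level $a(m,p)$ for each $(m,p)$. Convexity and (4.2) give

$$a(\tfrac18,p)\le8\big(H(\tfrac14,p)-H(\tfrac18,p)\big)\le a(\tfrac14,0)+16\beta .$$

In the same way, $a(\frac34,p)\ge a(\frac58,\frac12)-16\beta$.

If $a'<a(\frac14,0)$, then $\mathcal M(a'+\frac18,\frac12)\le\frac12<\frac58$ by (2.3). Hence $a(\frac58,\frac12)\ge a(\frac14,0)+\frac18$. With $a_*=a(\frac14,0)+\frac1{16}$, we conclude that

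$$I:=[a_*-\tfrac1{32},a_*+\tfrac1{32}]\subset[a(\tfrac18,p),a(\tfrac34,p)]\qquad\text{for every }p.$$

For $a\in I$, the supremum in $\Theta(a,p)=\sup_m(ma-H(m,p))$ is therefore attained in $[\frac18,\frac34]$. So $\Theta(a,p)$ is finite, and

$$|\Theta(a,p)-\Theta(a,p+\tfrac12)|\le\beta\qquad(a\in I,\ p\in\mathbb R).\tag{4.3}$$

Also, (4.1) at $(m,p)=(\frac14,0)$ gives $\Theta(a_*,0)\ge1/64$. This sum has at most $4R+1$ nonzero terms, so

$$\Phi_1(a_*)\ge1/(CR).\tag{4.4}$$

*Step 3: elimination.* In the variables $s=a-p^2/2$ and $p$, (4.3) says that

$$G(s,p)=\sum_{w\in\frac12\mathbb Z}(-1)^{2w}\,\Phi_1\big(s+wp-\tfrac12w^2\big)$$

satisfies $|G|\le\beta$ whenever $s+p^2/2\in I$. Let $\sigma=10^{-4}R^{-2}$, and let $\mathcal W$ be the set of the $20R$ points $w\in\frac12\mathbb Z$ with $0<|w|\le5R$. The operators

$$\Delta_wG(s,p)=G(s,p)-G(s-\sigma|w|,\ p+\sigma\operatorname{sgn}w),\qquad w\in\mathcal W,$$

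commute, and $\Delta_w$ annihilates the term of index $w$.

Fix $s\in[0,a_*]$, take $p=\sqrt{2(a_*-s)}\le2R$, and apply all these operators at $(s,p)$. At the points involved, $s$ has moved by at most $100R^2\sigma$ and $p$ by at most $20R\sigma$. Hence $s+p^2/2$ has moved from $a_*$ by less than $1/32$. At these points $|G|\le\beta$, and the terms with $|w|>5R$ vanish.

Only the term $w=0$ survives. Writing $\mathsf d_\eta F(s)=F(s)-F(s-\eta)$, we get

$$\Big|\Big(\prod_{w\in\mathcal W}\mathsf d_{\sigma|w|}\Big)\Phi_1(s)\Big|\le2^{20R}\beta\qquad\text{for all }s\le a_*,$$

the left side being zero for $s\le0$.

If $F$ vanishes on $(-\infty,0]$, telescoping gives

$$\sup_{s\le a_*}|F|\le(1+a_*/\eta)\sup_{s\le a_*}|\mathsf d_\eta F| .$$

Here $a_*/\eta\le CR^4$. Removing the $20R$ factors one at a time yields $\Phi_1(a_*)\le(CR^4)^{20R}\beta$. Comparison with (4.4) completes the proof. □

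### 4.2. From the drift to the error

Let $\gamma$ be a matrix on $X_N\times Y_N$ with marginals $\gamma_X,\gamma_Y$. For a pair of subsets $\Omega=(\Omega_X,\Omega_Y)$, the net outflow is

$$\mathrm{Out}_\gamma(\Omega):=\gamma(\Omega_X\times\Omega_Y^c)-\gamma(\Omega_X^c\times\Omega_Y)=\gamma_X(\Omega_X)-\gamma_Y(\Omega_Y).\tag{4.5}$$

**Lemma 10** (Flux comparison). *For a suitable choice of $\rho$ and $\theta$, every solution for Test C satisfies $\min(\beta,1)\le Ch(R^2+E)$.*

*Proof.* Put $\beta'=\frac14\min(\beta,1)$ and take a cell solution with $|b-p|\ge2\beta'$. After an integer translation and possibly a reflection, $|p|\le1$ and $b\ge p+2\beta'$. Choose $\rho=1/m$ and $\theta=p+\beta'$. Suppose, for a contradiction, that

$$h(R^2+E)\le\beta'/C_2,\tag{4.6}$$

with $C_2$ large.

By (2.2), the matrix $\gamma=h^{-d}Q\,\mu_N\otimes\nu_N$ has marginals $\mu_N,\nu_N$. We compare it with

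$$\tilde\gamma(x,x+hz)=h^{-d}Q_{\pm z}\,\mu_N(x)\nu_N(x+hz),$$

where the sign is $+$ for $x_1\in(0,\frac12]$ and $-$ otherwise. By Lemma 6 and (4.6), both matrices only charge pairs at distance $O(\sqrt h)$.

*Step 1: a cut along a level set.* Near the strip $\ell\le x_1\le3\ell$ we have $\mu=\nu=\rho$ and $D/h^2=\frac12|z-\theta e_1|^2$, where $z=(y-x)/h$. With $\tilde t=a-\frac12|z-pe_1|^2$, we find that $t-\tilde t=U(x)-V(y)$, where

$$U(x)=u(x)-u(0)-\beta'\,\frac{x_1-2\ell}h,$$

$$V(y)=a+\frac{\theta^2-p^2}2-u(0)-v(y)-\beta'\,\frac{y_1-2\ell}h .$$

By Lemma 6, each of these functions equals its last term up to $O(R^2+E)$. By (4.6), both are positive where the first coordinate is at most $3\ell/2$, and negative where it is at least $5\ell/2$.

In this strip set $\Omega_X=\{U>0\}$ and $\Omega_Y=\{V>0\}$. Make the mirror construction in the strip $-3\ell\le x_1\le-\ell$. Add all the points with $|x_1|<\ell$, and none with $|x_1|>3\ell$.

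Every charged pair which crosses this cut lies in one of the strips. There $t>\tilde t$ on $\Omega_X\times\Omega_Y^c$, and $t<\tilde t$ on $\Omega_X^c\times\Omega_Y$. Monotonicity of $\psi$ gives

$$\mathrm{Out}_\gamma(\Omega)\ge\mathrm{Out}_{\tilde\gamma}(\Omega).$$

*Step 2: straightening the cut.* In the strips, the marginals of $\tilde\gamma$ are $\mu_N/Z_\nu$ and $\nu_N/Z_\mu$. Let $\Omega^0_X=\Omega^0_Y=\{|x_1|\le2\ell\}$. By (4.5), replacing $\Omega$ with $\Omega^0$ changes $\mathrm{Out}_\gamma-\mathrm{Out}_{\tilde\gamma}$ by $O(h^2)$.

Counting the pairs which cross the two faces of $\Omega^0$, and using $|b|\le2R+1$, we get

$$\mathrm{Out}_{\tilde\gamma}(\Omega^0)=\frac{2\rho bh}{Z_\mu Z_\nu}=2\rho bh+O(h^2).$$

Since $\mu-\nu=O(h)$ in $C^1$, we also have

$$\mathrm{Out}_\gamma(\Omega^0)=\int_{|x_1|\le2\ell}(\mu-\nu)+O(h^2)=2\rho\theta h+O(h^2).$$

Thus $\beta'\le b-\theta\le Ch$, which contradicts (4.6) when $C_2$ is large. □

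*Proof of Theorem 2(ii).* Lemmas 9 and 10 provide a constant $C_3\ge4$ and a pair for which

$$\mathrm{Err}_0\ge hR^{-C_3R}-h^2R^2 .$$

If $R^{-C_3R}\ge\sqrt h$, then $R^2\le h^{-1/4}$. For small $h$ the right side is then at least $\frac12hR^{-C_3R}$, which exceeds $h^2$. Otherwise $hR^{-2C_3R}\le h^2$, and Proposition 7 applies. Finally, $R\log R\le CK^{1/d}\log(2K)$. □

## 5. A band-limited entropy

We now fix a smooth class $\mathcal D$. Constants may depend on $\mathcal D$, but not on $h$ or on the integer $n$ below.

### 5.1. Construction of the penalty

We replace the exponential of the entropic problem by an entire function of order $1/2$. Its composition with a quadratic form has exponential type, whatever the level and the centre of the form.

Let $\tau=\Lambda^{-1/2}$ and $\operatorname{sinc}w=\sin w/w$. For an integer $n\ge1$ and $\kappa>0$, define

$$W(w)=\operatorname{sinc}\Big(\frac{\tau w}n\Big)^n\ \prod_{j\ge1}\operatorname{sinc}(2^{-j}\tau w),\qquad\Psi(t)=\kappa\int_{-\infty}^tW\big(\sqrt{-2s}\big)^2ds.\tag{5.1}$$

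Since $W$ is even and entire, $\Psi$ is entire.

**Lemma 11** (Properties of the profile).

*(i) $\Psi$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $\Psi'\ge\kappa$ on $[0,\infty)$.*

*(ii) For all $i,k\geq0$ and $b\in\mathbb R$, we have $|\Psi^{(i)}(t)|\le C_{i,k,b}\,\kappa\,(1+|t|)^{-k}$ for $t\le b$.*

*(iii) With $r_n=en/\tau$, we have $\Psi(-r_n^2/2)\le C\kappa e^{-2n}$.*

*(iv) Let $F(z)=\mathsf p(z)\,\Psi^{(i)}(s-\frac12z\cdot Bz)$, where $\mathsf p$ is a polynomial, $s\in\mathbb R$, and $B$ is symmetric with $\Lambda^{-1}\le B\le\Lambda$. Then the sum of $F$ over any translate of $\mathbb Z^d$ equals $\int_{\mathbb R^d}F$.*

*Proof.* We use the bound $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$.

On the complex $1$-neighbourhood of $(-\infty,b]$, the imaginary part of $\sqrt{-2t}$ is bounded. There the first factor of $W$ is bounded uniformly in $n$, and the infinite product decays faster than any power. Cauchy's estimates and one integration give (ii).

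On $\mathbb R$, $\Psi'$ is nonnegative with isolated zeros. For $t\ge0$ every factor of $W(\sqrt{-2t})$ has the form $\sinh x/x\ge1$. This gives (i). For real $w\ge r_n$ the first factor has modulus at most $e^{-n}$, which gives (iii).

Finally, $|\Psi'(t)|\le\kappa\exp(4\tau\sqrt{2|t|})$ on $\mathbb C$. In each variable separately, the Schwartz function $F$ is therefore entire of exponential type at most $4\tau\sqrt\Lambda=4$. By the Paley–Wiener theorem, $\hat F$ is supported in $[-4,4]^d$. This cube contains no nonzero point of $2\pi\mathbb Z^d$, so Poisson summation gives (iv). □

Define

$$M(s)=\int_{\mathbb R^d}\Psi\big(s-\tfrac12|z|^2\big)dz,\qquad\rho=\sqrt{\mu\cdot\nu\circ T},\qquad s_{\min}=2+\tfrac12\Lambda(\Lambda+\sqrt d)^2 .$$

By (ii) we can fix $\kappa$, independently of $n$, so small that $\rho M(s_{\min})\le1$ throughout $\mathcal D$. By (i), $M'\ge1/C$ on $[s_{\min},\infty)$. Hence the function

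$$s_0=M^{-1}(1/\rho)\ge s_{\min}\tag{5.2}$$

is bounded in every $C^k$.

**Definition 4** (Capacity constrained band-limited entropy). With $n=\lceil(d+1)\log(1/h)\rceil$ and $\lambda=h^{d+1}$, set

$$\phi_h(P)=h^2\int_1^P\Psi^{-1}(h^dr)\,dr\ \text{ for }P\ge\lambda,\qquad\phi_h(P)=+\infty\ \text{ for }P<\lambda.\tag{5.3}$$

The optimality condition (1.3) becomes

$$P=\max\big(\lambda,\ h^{-d}\Psi(t)\big),\qquad t=(f\oplus g-c)/h^2.\tag{5.4}$$

By Lemma 11(iii), $h^{-d}\Psi(-r_n^2/2)\le Ch^{d+2}<\lambda$. Therefore

$$S\subset\{t>-r_n^2/2\}.\tag{5.5}$$

### 5.2. An approximate solution

**Lemma 12** (Consistency). *There are periodic functions $\tilde u,\tilde v$, bounded in $C^1$, with $\tilde u+\tilde v\circ T=s_0+O(h^2)$ and with the following property. If*

$$\tilde t=\tilde u\oplus\tilde v-D/h^2,\qquad\tilde\gamma=\max\big(\lambda,h^{-d}\Psi(\tilde t)\big)\,\mu_N\otimes\nu_N,$$

*then $\tilde\gamma$ has marginals $(1+O(h^{d+1}))\mu_N$ and $(1+O(h^{d+1}))\nu_N$.*

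*Proof.* For smooth periodic functions $s,v$, put $u=s-v\circ T$ and $k_h=\Psi(u\oplus v-D/h^2)$ on $\mathbb R^d\times\mathbb R^d$. Define the row and column integrals

$$\mathcal R_h(x)=h^{-d}\int_{\mathbb R^d}k_h(x,y)\nu(y)\,dy,\qquad\mathcal C_h(y)=h^{-d}\int_{\mathbb R^d}k_h(x,y)\mu(x)\,dx .$$

All estimates below are uniform for $s,v$ in bounded subsets of $C^\infty$.

*Step 1: sums equal integrals to all orders.* We have $\mathcal R_h(x)=\int I(h,x,z)\,dz$, where

$$I=\Psi\Big(s(x)+v(Tx+hz)-v(Tx)-h^{-2}D(x,Tx+hz)\Big)\,\nu(Tx+hz).$$

By (1.1), $I$ extends smoothly to $|h|\le1$, and the argument of $\Psi$ is at most $C-|z|^2/(2\Lambda)$. The derivatives of this argument in $(h,x)$ grow polynomially in $z$. By Lemma 11(ii), all derivatives of $I$ in $(h,x)$ therefore decay faster than any power of $|z|$.

Let $A=\nabla T(x)$. The Taylor coefficients of $I$ at $h=0$ are finite sums of functions of the form in Lemma 11(iv), with $B=A^{-1}$. Taylor's formula gives, for every $k$,

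$$\sum_{y\in h\mathbb Z^d}k_h(x,y)\nu(y)=\mathcal R_h(x)+O(h^k).\tag{5.6}$$

Since $I(-h,x,-z)=I(h,x,z)$, the function $\mathcal R_h$ has an asymptotic expansion in powers of $h^2$. Its coefficients are smooth functions of $x$ and of finitely many derivatives of $s$ and $v$. As $\det A=\mu/\nu\circ T$, the leading coefficient is

$$\nu(Tx)\sqrt{\det A}\,M(s)=\rho M(s).$$

Exchanging $x$ and $y$ gives the analogue of (5.6), and an expansion in $h^2$, for $\mathcal C_h$.

*Step 2: the leading operator.* For smooth periodic $\zeta$, Fubini's theorem and $T_\#\mu=\nu$ give

$$\int_{\mathbb T^d}\zeta\,(\mathcal C_h-\mathcal R_h\circ T^{-1})\,\nu=\int_{\mathbb T^d}\int_{\mathbb R^d}\big(\zeta(Tx+hz)-\zeta(Tx)\big)\,I\,dz\,\mu(x)dx.\tag{5.7}$$

The right side is even in $h$ and vanishes at $h=0$. Its coefficient of $h^2$ depends on $v$ only through the term

$$\iint(\nabla\zeta\cdot z)(\nabla v\cdot z)\,\Psi'\big(s-\tfrac12z\cdot A^{-1}z\big)\,\nu(Tx)\,dz\,\mu\,dx=\int\rho M(s)\,\nabla\zeta\cdot A\nabla v\ \mu\,dx .$$

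Here the gradients are evaluated at $Tx$, and we have integrated by parts in $z$. Consequently

$$\mathcal E_h[s,v]:=\big(\mathcal R_h-1,\ h^{-2}(\mathcal C_h-\mathcal R_h\circ T^{-1})\big)$$

has an expansion in powers of $h^2$ with leading term

$$\mathcal E_0[s,v]=\Big(\rho M(s)-1,\ -\nu^{-1}\operatorname{div}\big(\nu\,[\rho M(s)A]\circ T^{-1}\,\nabla v\big)+\mathcal G[s]\Big),$$

where $\mathcal G[s]$ does not depend on $v$. Taking $\zeta=1$ in (5.7) shows that the second component of $\mathcal E_h[s,v]$ has zero $\nu$-mean, for all $h,s,v$.

*Step 3: solving order by order.* Insert

$$s=\sum_{j=0}^dh^{2j}s_j,\qquad v=\sum_{j=0}^dh^{2j}v_j,$$

and cancel successively the coefficients of $h^0,h^2,\dots,h^{2d}$ in $\mathcal E_h[s,v]$. During this construction $n$ is a fixed parameter.

At order zero, the first component vanishes by (5.2). At order $j\ge1$ it equals $\rho M'(s_0)s_j$ plus known terms, which determines $s_j$. For each $j\ge0$, the second component then gives an equation

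$$-\nu^{-1}\operatorname{div}\big(\nu\,A\circ T^{-1}\,\nabla v_j\big)=\text{a known smooth function}.$$

The right side has zero $\nu$-mean by Step 2. This uniformly elliptic equation on the torus therefore has a unique solution of zero mean. By Lemma 11(ii) and Schauder estimates, all the $s_j,v_j$ are bounded in every $C^k$, uniformly in $n$.

The resulting functions $\tilde v=v$ and $\tilde u=s-v\circ T$ give $\mathcal R_h,\mathcal C_h=1+O(h^{2d+2})$. By (5.6), the same holds for the lattice sums. Passing to the torus discards lifts with $|y-Tx|\ge1/(1+\Lambda)$, and these contribute $O(h^k)$ for every $k$. The constants $Z_\mu,Z_\nu$ have an equally small effect. Finally, taking the maximum with $\lambda$ changes each marginal by a relative amount of at most $\lambda=h^{d+1}$. □

### 5.3. Stability and saturated domain localisation

*Proof of Theorem 3.* Let $(f,g,P)$ be a solution, let $\gamma=P\,\mu_N\otimes\nu_N$, and let $t$ be as in (5.4). Put

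$$U=(f-f^\star)/h^2-\tilde u,\qquad V=\tilde v-(g-g^\star)/h^2,$$

so that $t-\tilde t=U(x)-V(y)$. Each entry of $\gamma-\tilde\gamma$ is zero or has the sign of $U(x)-V(y)$.

For $b\in\mathbb R$ let $\Omega=(\{U>b\},\{V>b\})$. By (4.5) and Lemma 12,

$$\sum_{(\Omega_X\times\Omega_Y^c)\,\cup\,(\Omega_X^c\times\Omega_Y)}|\gamma-\tilde\gamma|=\mathrm{Out}_\gamma(\Omega)-\mathrm{Out}_{\tilde\gamma}(\Omega)\le Ch^{d+1}.$$

Every pair with $U(x)\ne V(y)$ appears in this sum for some $b$, and the other pairs have $\gamma=\tilde\gamma$. Hence

$$|\gamma(x,y)-\tilde\gamma(x,y)|\le Ch^{d+1}\qquad\text{for all }x,y.\tag{5.8}$$

Call a pair *close* if $|y-Tx|$ or $|x-T^{-1}y|$ is at most $(\Lambda+\sqrt d)h$. For a close pair we have $D/h^2\le s_{\min}-2$ and $\tilde u\oplus\tilde v\ge s_{\min}-Ch$, so $\tilde t\ge1$.

The function $\max(h^d\lambda,\Psi)$ is nondecreasing, and for small $h$ its slope is at least $\kappa$ on $[\frac12,\infty)$. On close pairs, therefore,

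$$|\gamma-\tilde\gamma|\ge C^{-1}h^d\min\big(1,|U(x)-V(y)|\big).$$

Together with (5.8), this gives $|U(x)-V(y)|\le Ch$ on close pairs.

Two neighbouring grid points $x,\bar x$ are both close to a grid point nearest to $Tx$. Hence $|U(x)-U(\bar x)|\le Ch$. The same argument applies to $V$. Since $\tilde u$ and $\tilde v$ are bounded in $C^1$, we obtain $\mathrm{Err}_1\le Ch^2$, and thus $\mathrm{Err}_0\le Ch^2$.

Summing along grid paths gives $|U(x)-V(y)|\le C$ for all pairs, so $t\le C-D/h^2$. By (5.5) and (1.1), every pair in $S$ satisfies

$$|y-Tx|\le Chr_n\le Ch\log(1/h).\qquad\square$$

## 6. Conclusion

For problems of the form (1.2) with smooth periodic data, a linear footprint allows at most first order accuracy in the worst case. Any higher order for the map costs $N\log^dN$ entries. At that cost, a minimum capacity constraint combined with a band-limited profile already reaches $h^2$, which no penalty with $K\le N/C_0$ can improve.

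One gap remains. For the uniform error on the potentials, our bounds on the footprint differ by a factor $(\log\log N)^d$, and we do not know which of them is closer to the truth.

The lower bounds concern the potentials of (1.2) as they stand. They do not cover post-processing, modified costs, or grids adapted to the data. The penalty (5.3) requires a priori bounds on the densities and on $\nabla T$. We have estimated its solution and its non-saturated domain, but not the number of alternating maximisations needed to reach that solution, and we have not tested it numerically.

## References

[Benamou and Martinet, 2020] Benamou, J.-D. and Martinet, M. (2020). Capacity constrained entropic optimal transport, Sinkhorn saturated domain out-summation and vanishing temperature. Preprint.

[Berman, 2020] Berman, R. J. (2020). The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. *Numerische Mathematik*, 145:771–836.

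[Blondel et al., 2018] Blondel, M., Seguy, V., and Rolet, A. (2018). Smooth and sparse optimal transport. In *AISTATS*.

[Caffarelli, 1990] Caffarelli, L. A. (1990). Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Annals of Mathematics*, 131:135–150.

[Chizat et al., 2020] Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., and Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. arXiv:2006.08172.

[Cordero-Erausquin, 1999] Cordero-Erausquin, D. (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris, Série I*, 329:199–202.

[González-Sanz et al., 2026] González-Sanz, A., Gvalani, R. S., and Koch, L. (2026). Sharp local sparsity of regularized optimal transport. arXiv:2604.00843.

[González-Sanz and Nutz, 2026] González-Sanz, A. and Nutz, M. (2026). Geometry and convergence of quadratically regularized optimal transport I. arXiv:2609.20400.

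[Hraivoronska and Santambrogio, 2025] Hraivoronska, A. and Santambrogio, F. (2025). Convergence of the fully discrete JKO scheme. Preprint.

[Ingham, 1934] Ingham, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society*, 9:29–32.

[Kagan et al., 1973] Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

[Li and Nochetto, 2021] Li, W. and Nochetto, R. H. (2021). Quantitative stability and error estimates for optimal transport plans. *IMA Journal of Numerical Analysis*, 41. arXiv:2004.05299.

[Schmitzer, 2019] Schmitzer, B. (2019). Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM Journal on Scientific Computing*, 41. arXiv:1610.06519.

[Strang, 1964] Strang, G. (1964). Accurate partial difference methods II. Non-linear problems. *Numerische Mathematik*, 6:37–46.

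[Strang and Fix, 1973] Strang, G. and Fix, G. (1973). A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*. Edizioni Cremonese.

[Wang, 2026] Wang, G. (2026). Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665.

[Yang, 2026] Yang, J. (2026). Sparsity and microscopic uniqueness in divergence-regularized quadratic optimal transport. arXiv:2612.48914.
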